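# A Polynomial-Time Approximation Scheme for Sniffer Channel Assignment under Power-Law Path Loss and Nakagami Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Passive monitoring of a small cell cognitive radio network needs a new sniffer channel assignment (SCA) whenever the spectrum is reallocated. With unreliable capture, SCA is the classical weapon-target assignment problem, whose published polynomial-time guarantees are constants below one. We show that radio propagation removes this barrier. Suppose that the network lies in the plane, or in any metric of fixed doubling dimension, and has a fixed number of sniffer types. Suppose also that the sniffers' mean SINR follows a power law of bounded exponent and that user links undergo Rayleigh or Nakagami fading of bounded order. Then, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm with oracle access to capture probabilities attains a $1-\varepsilon$ fraction of the optimum in expectation. Densities, channel weights and transmit powers are unrestricted. For an arbitrary non-increasing dependence on distance, the guarantee holds against the optimum with distances stretched by any fixed factor $1+\delta$. Without such a margin, that more general problem is APX-hard even in the plane. The main tool is a new rounding theorem for packing problems on trees. The guarantees carry over to online learning with independent captures and Hölder-continuous capture probabilities.**

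## I. Introduction

Small cells and cognitive radios make spectrum use more flexible, but they also make unauthorized access harder to observe. A passive monitoring system therefore deploys *sniffers*, each listening to one channel at a time. Since a sniffer misses packets, important channels may deserve several sniffers. Deciding which sniffer listens where is the *sniffer channel assignment* (SCA) problem.

Chen, Lu, Zhou and Xu [1] formulated SCA for small cells with time-varying spectrum. In their model, a sniffer captures a packet when its signal-to-interference-plus-noise ratio (SINR) is at least that of the intended user. Their aim is an efficient policy that becomes optimal as it learns. Their regret bound, however, is measured against one half of the optimum. Learning cannot close this gap, because it comes from the approximation algorithm used in each slot.

That algorithm treats the capture probabilities as an arbitrary matrix, although they come from propagation. Two sniffers close to each other hear a distant base station almost equally well, and a sniffer much nearer to the station hears it better. Moreover, with Rayleigh fading on the user link, the capture rule of [1] turns a small relative change in SINR into a small relative change in capture probability. We prove that these facts suffice for near-optimal assignment. Our contributions are as follows.

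1) We give a randomized polynomial-time approximation scheme for SCA under power-law path loss and Nakagami user fading (Corollary 1). The doubling dimension, the number of sniffer types, and the bounds on path-loss exponent and fading order are fixed. The scheme covers independent captures, captures correlated through the user's SINR, and signal combining. It follows from Theorem 1, which allows arbitrary link strengths and competes with the best assignment that tolerates small relative displacements of the sniffers.

2) We prove a rounding theorem for packing problems on trees (Theorem 2). It runs in polynomial time when each root-leaf path has logarithmically many nodes and constraints. It loses an $\varepsilon$ fraction of the value, and each constraint is exceeded by more than $\varepsilon$ with probability at most $\varepsilon$.

3) We show that monotonicity in distance alone is not enough: without a margin or smoothness, SCA is APX-hard in the plane (Theorem 3).

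4) In the learning model of [1] with Hölder exponent $\alpha$, we obtain regret $\tilde O(T^{1/(\alpha+1)})$ against a $1-\varepsilon$ fraction of the benchmark of Theorem 1 (Theorem 4). Under the assumptions of 1), the benchmark can be taken to be the exact optimum.

The degree of the polynomial is large and grows quickly with the accuracy. These results settle what polynomial time can achieve in this model. They do not supply a real-time implementation.

Section II reviews related work and Section III gives the model. Section IV treats assignment with known probabilities, and Section V treats learning. Section VI applies the results to propagation models, and Section VII concludes.

## II. Related Work

Early work on SCA used coverage formulations [2], [3], and imperfect capture was considered in [4], [1]. The per-slot problem of [1] is the weapon-target assignment problem [5], [6]. It is a submodular welfare problem, so the ratio $1-1/e$ is attainable [7], and demand queries give slightly more [8]. Kell and Sun [9] obtain curvature-dependent ratios for concave functions of additive utilities, which approach one when all items are small. We know of no approximation scheme for sniffers and base stations at arbitrary positions under path loss.

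Our geometric decomposition uses shifting [10], its multiscale forms [11], [12], and Talwar's random partitions [13]. Approximation schemes exist for several geometric coverage problems [14]. In SCA, however, a sniffer serves only one channel, which is a capacity constraint. For capacitated clustering in doubling metrics, the scheme of [15] takes quasi-polynomial time. Direct dynamic programming has the same drawback here, because one channel may draw sniffers from many distance scales.

Linear programs for dynamic programs go back to [16], and top-down randomized rounding to [17]. Closest to Theorem 2 is the work of Bamas, Li and Rohwedder [18]. They add general packing constraints to dynamic programs, with polylogarithmic violation in quasi-polynomial time. Block-structured programs with slightly violated constraints are studied in [19]. Our new ingredient is a description of an optimal solution whose precision increases down the recursion, while its average length along a path stays logarithmic.

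The counting in Lemma 3 is in the style of Chekuri and Khanna [20]. The hardness proof uses a set system of Chan and Grant [21]. The learning algorithm follows the standard optimistic approach to combinatorial bandits [22], [23].

## III. System Model

### A. Small Cell Cognitive Radio Network

There are $N$ small cell base stations (SBSs). In a given slot they operate $K$ channels, and channel $k$ has weight $w_k\ge0$. We omit the slot index until Section V.

SBSs and sniffers are points of a metric space of *doubling dimension* $D$: every ball is covered by $2^D$ balls of half its radius. The plane and three-dimensional space have constant doubling dimension. A channel is located at its SBS. We assume $d(s,k)>0$ for every sniffer $s$ and channel $k$.

### B. Passive Monitoring System

There are $S\ge2$ sniffers, divided into $C$ *classes*, such as hardware types. Sniffer $s$ has a *strength* $q_{s,k}\ge0$ on channel $k$, which is zero if it cannot access that channel.

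The capture probability on channel $k$ is $\theta_k(A)$, where $A$ is the multiset of strengths of its assigned sniffers. The *capture law* $\theta_k$ vanishes on the empty set, ignores zero entries, and is non-decreasing in each entry. In [1], strengths are non-outage probabilities and
$$\theta_k(A)=1-\prod_{q\in A}(1-q).\tag{1}$$

**Definition 1 (Stability).** *Let $m\ge1$. A law $\theta$ is $m$-stable if $\mathbb E\,\theta(A')\ge(1-m\pi)\theta(A)$ whenever $A'$ arises from $A$ by deleting each entry with probability at most $\pi$. The deletions may be dependent.*

Every submodular law, including (1), is 1-stable. Indeed, order the entries of $A$ and credit each with its marginal value over its predecessors. The credits sum to $\theta(A)$, and by submodularity $\theta(A')$ is at least the credit of the surviving entries.

### C. System Utility and Problem Formulation

An assignment $\boldsymbol a$ gives each sniffer a channel or $null$. The per-slot problem is
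$$\textbf{P1}\quad \mathrm{OPT}(\boldsymbol q)=\max_{\boldsymbol a}u(\boldsymbol a;\boldsymbol q),\qquad u(\boldsymbol a;\boldsymbol q)=\sum_k w_k\,\theta_k(\{q_{s,k}:a_s=k\}).$$
A sniffer assigned to an inaccessible channel can be reset to $null$ without loss. Distances, weights and strengths are rational inputs, and the laws are evaluated by an oracle.

**Definition 2 (Stand-in).** *A sniffer $s'$ is a $\delta$-stand-in for $s$ on channel $k$ if it has the class of $s$ and*
$$\min\{d(s',s),\,d(s',k)\}\le\delta\,d(s,k).$$
*Let $q^\delta_{s,k}$ be the minimum of $q_{s',k}$ over these stand-ins, which include $s$ itself.*

Seen from the SBS, a stand-in is either at almost the same place as $s$ or much closer. Under power-law path loss, $\boldsymbol q^\delta$ is within a factor $1-O(\delta)$ of $\boldsymbol q$.

## IV. Sniffer Channel Assignment with Oracle Information

### A. Main Result

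**Theorem 1.** *Fix $D,C,m$ and $\varepsilon,\delta\in(0,1)$. For $m$-stable laws and arbitrary positions, weights and strengths, a randomized polynomial-time algorithm returns an assignment with*
$$\mathbb E\,u(\boldsymbol a;\boldsymbol q)\ge(1-\varepsilon)\,\mathrm{OPT}(\boldsymbol q^\delta).$$

We call the algorithm Geometric Sniffer Assignment (GSA). It groups sniffers into pools so that each channel needs only $O(\log S)$ pools. It then decides how many sniffers each channel requests from each pool, and serves the requests by a matching.

We assume $\varepsilon\le1/(6m)$ and prove the ratio $1-6m\varepsilon$. Rescaling $\varepsilon$ gives the theorem. Except in Theorem 2, constants hidden in this section may depend on the fixed parameters.

### B. Sniffer Pools

We use the following result of Talwar [13]. For a finite metric of doubling dimension $D$, one can sample in polynomial time nested partitions $(\mathcal P_i)_{i\in\mathbb Z}$, trivial outside polynomially many levels, such that:

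- each cell of $\mathcal P_i$ has diameter at most $2^{i+1}$;
- each cell of $\mathcal P_i$ is a union of $2^{O(D)}$ cells of $\mathcal P_{i-1}$;
- points at distance $\rho$ are separated by $\mathcal P_i$ with probability at most $\kappa\rho/2^i$, where $\kappa\ge1$ depends only on $D$.

Apply this to the locations of sniffers and SBSs. Put $J=\lceil(\log_2(2\kappa/\delta)+3)/\varepsilon\rceil$, and keep only the levels in an independent, uniformly random residue class modulo $J$. Start at a kept level with $2^{i+1}\le\delta\min d(s,k)$. End at a kept level that has a single cell and where $2^{i+1}$ exceeds the diameter. The kept cells form a tree of constant degree. Cells on different levels count as different nodes.

Let $|Q|_c$ be the number of class-$c$ sniffers in cell $Q$. The *rank vector* of $Q$ has entries $\lfloor\log_{1+\varepsilon}|Q|_c\rfloor$, with $-1$ for an absent class. A child is *heavy* if it contains a sniffer and has its parent's rank vector. A cell has at most one heavy child, since $1+\varepsilon<2$.

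A *head* is a cell that contains a sniffer and is not heavy. In particular, the root is a head. The *core* $\bar E$ of a head $E$ is reached by following heavy children as long as possible. Equality of ranks gives
$$|E|_c\le(1+\varepsilon)|\bar E|_c.\tag{2}$$

A *pool* is a pair $(E,c)$ with $E$ a head and $|E|_c>0$. Its *members* are the class-$c$ sniffers in $\bar E$. Its *scope* consists of the channels located in the parent of $E$ but not in that parent's heavy child, if there is one. Pools at the root have all channels in their scope. A channel *sees* the pools whose scopes contain it. In particular, a channel located in a head sees all pools of that head.

A channel may issue *requests* to pools that it sees. A request to $(E,c)$ adds $1/|E'|_c$ to the *load* of every pool $(E',c)$ such that $E'$ is $E$ or an ancestor of $E$. The strength of a request by channel $k$ is the minimum of $q_{s,k}$ over the pool's members.

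A *request vector* for $k$ lists its number of requests to each pool, at most $S$ in total. Its *value* is $w_k\theta_k$ evaluated on the strengths of those requests.

**Lemma 1.** *Any two scopes are nested or disjoint. Each channel sees at most $M=O(\log S)$ pools, and its requests load only pools that it sees.*

*Proof.* Let $U(Q)$ be the set of channels in $Q$ outside its heavy child. If $Q'$ is a proper descendant of $Q$, it lies in one child of $Q$. Then $U(Q')$ is disjoint from $U(Q)$ if that child is heavy, and is contained in $U(Q)$ otherwise. Incomparable cells are disjoint. This proves the first claim.

Follow the cells containing $k$ downward. Whenever $Q$ contains a sniffer and $k\in U(Q)$, the sum of the ranks drops at the next cell. This happens at most $C(1+\log_{1+\varepsilon}S)$ times. Each such $Q$ contributes a constant number of pools, and the root contributes at most $C$ more.

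Finally, if $k$ sees $(E,c)$, it is located in every proper ancestor of $E$. It therefore sees the pools of all heads among them. □

**Lemma 2.** *There are request vectors with all loads at most one whose total value, in expectation over the cell tree, is at least $(1-m\varepsilon)\mathrm{OPT}(\boldsymbol q^\delta)$.*

*Proof.* Fix an optimal assignment for $\boldsymbol q^\delta$. For an assigned pair $(s,k)$ at distance $\rho$, let $i$ be the largest kept level with $2^{i+1}\le\delta\rho$. Call the pair *good* if $s$ and $k$ lie in one cell $Q$ of level $i+J$.

Let $a$ be the largest integer with $2^{a+1}\le\delta\rho$, so that $2^{a+1}>\delta\rho/2$. The level $i+J$ is uniform on $\{a+1,\dots,a+J\}$. Hence the pair fails to be good with probability at most
$$\frac1J\sum_{j=0}^{J-1}\min\Big\{1,\frac{2\kappa}{\delta2^j}\Big\}\le\frac{\log_2(2\kappa/\delta)+3}{J}\le\varepsilon .$$
By stability, the good pairs retain a $1-m\varepsilon$ fraction of the utility in expectation.

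For a good pair, let $c$ be the class of $s$, and let $Q_s,Q_k$ be the children of $Q$ containing $s$ and $k$. Both have diameter at most $\delta\rho$. We replace the pair by one request to a pool $(E,c)$.

- If neither $Q_s$ nor $Q_k$ is heavy, take $E=Q_s$. Then $k\in U(Q)$ sees the pool, and $\bar E\subseteq Q_s$.
- Otherwise, take the head $E$ whose chain of heavy children contains $Q$, possibly $E=Q$. Then $k$ is located in $E$ and sees the pool. Also, $\bar E$ lies in the heavy child of $Q$, which is $Q_s$ or $Q_k$.

In both cases every member is a stand-in for $s$, so the request has strength at least $q^\delta_{s,k}$. In both cases $s\in E$. The requests that load a pool $(E',c)$ thus come from distinct class-$c$ sniffers in $E'$, and its load is at most one. □

**Lemma 3.** *For each channel, one can list in polynomial time a family of request vectors, including zero, with the following property. Every request vector $x$ has a listed vector $x'\le x$ with at least $1-m\varepsilon$ times its value.*

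*Proof.* Sort the pools seen by the channel in order of non-increasing strength, and put $P_i=x_1+\dots+x_i$. Phase $j$ consists of the indices with $2^j\le P_i<2^{j+1}$. If it has $M_j>0$ indices, round each of its entries down to a multiple of
$$e_j=\lceil\varepsilon2^{j-1}/M_j\rceil .$$
Call the result $x'$. Phase $j$ loses at most $M_j(e_j-1)<\varepsilon2^{j-1}$ requests. Phases $0,\dots,j$ together lose less than $\varepsilon2^j$. Hence the prefix sums of $x'$ satisfy $P'_i\ge(1-\varepsilon)P_i$.

Phase $j$ contains at most $2^{j+1}/e_j\le4M_j/\varepsilon$ units of size $e_j$. So $x'$ is determined by the phase boundaries and by at most $M$ nonnegative integers with sum at most $4M/\varepsilon$. There are $2^{O(M/\varepsilon+\log S)}=S^{O(1)}$ such descriptions. We list those with at most $S$ requests.

To compare values, arrange the requests of $x$ in the sorted order and draw $\omega$ uniformly from $[0,1)$. Keep request number $l$ if
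$$\lfloor(1-\varepsilon)l+\omega\rfloor>\lfloor(1-\varepsilon)(l-1)+\omega\rfloor.$$
Each request is kept with probability $1-\varepsilon$. Of the first $P_i$, at most $\lceil(1-\varepsilon)P_i\rceil\le P'_i$ are kept. The kept requests can therefore be mapped injectively to requests of $x'$ that are at least as strong. Monotonicity and stability finish the proof. □

### C. Packing on a Tree

It remains to choose one listed vector per channel. We solve this problem in a general form.

Let $\mathcal T$ be a rooted tree with at most two children per node. Each *resource* $r$ sits at a node. Each leaf $k$ has a list $\mathcal O_k$ of *options*. An option $o$ has a value $v(o)\ge0$ and demands $b_r(o)\ge0$, which vanish unless $r$ lies on the path from $k$ to the root. Every list contains a null option with zero value and demands. The problem is
$$\textbf{P2}\quad V^*=\max_{o_k\in\mathcal O_k}\sum_k v(o_k)\qquad\text{s.t.}\quad X_r:=\sum_k b_r(o_k)\le1\quad\forall r.$$
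The *size* $\mathrm{sz}(u)$ of a node is one plus its number of resources, plus $\lceil\log_2|\mathcal O_u|\rceil$ if it is a leaf. Let $\Gamma$ be the largest total size of a root-leaf path.

**Theorem 2.** *For $\varepsilon\in(0,1/2]$, one can sample options $(o_k)$, in time $2^{O(\Gamma/\varepsilon^4)}$ times a polynomial in the input length, such that:*

*(a) $\mathbb E\sum_k v(o_k)\ge(1-\varepsilon)V^*$;*

*(b) $\Pr\{X_r>1+\varepsilon\mid o_k=o\}\le\varepsilon$ for every leaf $k$, every non-null option $o$ chosen with positive probability, and every resource $r$ on the path of $k$.*

*Proof.* See Appendix A. □

It is essential that the exponent is linear in $\Gamma$. A dynamic program of that size could store only a constant number of bits per load, and its rounding errors would accumulate over the tree. The conditioning in (b) is also needed, since it prevents the value from concentrating on rare overloads.

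### D. The Approximation Scheme

> **Algorithm 1** Geometric Sniffer Assignment (GSA)
>
> 1. Sample the cell tree and form the pools.
> 2. List each channel's request vectors by Lemma 3.
> 3. Sample one vector per channel by Theorem 2.
> 4. Cancel every request made to a pool whose load exceeds $1+\varepsilon$.
> 5. Sample a matching of the remaining requests to members of their pools that serves each request with probability $(1+\varepsilon)^{-2}$.
> 6. Assign each matched sniffer to the channel that issued its request.

*Proof of Theorem 1.* By Lemma 1, the nonempty scopes and the singleton sets of channels form a tree under inclusion, of depth at most $M+1$. Suppose a node contains $K'$ channels and its children contain $K_1,K_2,\dots$ channels. Replace this branching by a binary prefix code with lengths $\lceil\log_2(K'/K_i)\rceil$. The logarithms telescope, so the resulting tree has depth at most $\log_2K+M+1$.

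Place each pool with nonempty scope at the node of that scope. Other pools are never loaded. With the listed request vectors as options, this is an instance of **P2** with $\Gamma=O(\log(SK))$. Step 3 therefore takes polynomial time. By Lemmas 2 and 3 and Theorem 2(a), the sampled vectors have expected value at least
$$(1-\varepsilon)(1-m\varepsilon)^2\,\mathrm{OPT}(\boldsymbol q^\delta).$$

Next we justify Step 5. Take any set $\mathcal R$ of remaining requests of class $c$, and consider the maximal heads among those requested. They are disjoint cells, and their class-$c$ pools have load at most $1+\varepsilon$. Summing over these heads and using (2),
$$|\mathcal R|\le(1+\varepsilon)\sum_E|E|_c\le(1+\varepsilon)^2\sum_E|\bar E|_c.$$
Every sniffer counted in the last sum can serve a request in $\mathcal R$. By max-flow min-cut, there is a fractional matching that covers each remaining request to the extent $(1+\varepsilon)^{-2}$. The bipartite matching polytope is integral. We can thus write this matching as a convex combination of integral matchings in polynomial time, and sample one.

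Finally, condition on the cell tree and on the vector of channel $k$. By Theorem 2(b), each of its requests is cancelled with probability at most $\varepsilon$. It is therefore unserved with probability at most $3\varepsilon$. A served request receives a sniffer at least as strong as the request. By stability, the channel retains a $1-3m\varepsilon$ fraction of its value in expectation. The overall ratio is at least
$$(1-3m\varepsilon)(1-\varepsilon)(1-m\varepsilon)^2\ge1-6m\varepsilon.\qquad\square$$

### E. Necessity of the Margin

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that approximating **P1** within $1-\varepsilon_0$ is NP-hard. This holds in the plane with law (1), unit weights and one class, even if each channel's strengths are a non-increasing function of distance. The hard instances satisfy $\boldsymbol q^\delta=\boldsymbol q$ for $\delta=1/(4K)$.*

*Proof.* See Appendix B. □

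Consequently, unless NP = RP, Theorem 1 cannot hold with $\delta=0$, or with running time polynomial in $1/\delta$.

## V. Online Sniffer Channel Assignment under Uncertainty

We now adopt the learning model of [1], with law (1). In slot $t$, the controller sees the channels, their weights $w^t_k\le w^{\max}$, and a context $\phi^t_{s,k}\in[0,1]$ for every accessible pair. These may vary arbitrarily over time.

If SBS $n$ operates channel $k$, the non-outage probability is $p^t_{s,k}=\mu_{s,n}(\phi^t_{s,k})$ for an unknown function $\mu_{s,n}$. It is zero for inaccessible pairs. Each assigned sniffer reports a non-outage fraction in $[0,1]$. Its mean, given the past and the current contexts and assignment, is $p^t_{s,k}$.

**Assumption 1 (Hölder Condition).** *There are known $L,\alpha>0$ with $|\mu_{s,n}(\phi)-\mu_{s,n}(\phi')|\le L|\phi-\phi'|^\alpha$ for all $s,n,\phi,\phi'$.*

We measure the regret
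$$R(T)=\sum_{t=1}^T\Big[(1-\varepsilon)\,\mathrm{OPT}^t\big((\boldsymbol p^t)^\delta\big)-u^t(\boldsymbol a^t;\boldsymbol p^t)\Big].$$

### A. Optimistic Assignment

Estimated probabilities need not respect the geometry. This causes no difficulty, because Theorem 1 accepts arbitrary strengths and $\boldsymbol q\mapsto\boldsymbol q^\delta$ is monotone.

Split $[0,1]$ into $\beta$ equal intervals. For each sniffer, SBS and interval, keep the number $\nu$ of observations and their average $\hat\mu$. The *index* of an accessible pair is 1 if its counter is zero. Otherwise it is
$$\hat p=\min\Big\{1,\ (1+\lambda)\Big(\hat\mu+\frac{\Lambda}{\lambda\nu}\Big)+L\beta^{-\alpha}\Big\}.\tag{3}$$
Inaccessible pairs have index zero.

> **Algorithm 2** Online GSA
>
> For $t=1,\dots,T$:
> 1. Observe the contexts and compute the indices $\hat{\boldsymbol p}^t$.
> 2. Assign the sniffers by GSA with strengths $\hat{\boldsymbol p}^t$, ratio $1-\lambda$ and margin $\delta$.
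> 3. Update the counters and averages with the reported fractions.

### B. Parameter Design and Regret Analysis

**Theorem 4.** *Fix $D,C,\varepsilon,\delta$ and let $T\ge2$. Put $\lambda=\varepsilon/3$, $\beta=\lceil T^{1/(\alpha+1)}\rceil$ and $\Lambda=\ln(2SN\beta T)$. Under law (1) and Assumption 1, Algorithm 2 takes polynomial time per slot and*
$$\mathbb E[R(T)]=O\Big(w^{\max}S\big(L+N\varepsilon^{-1}\log^2(SNT)\big)\,T^{\frac1{\alpha+1}}\Big).$$

*Proof.* See Appendix C. □

For $\alpha=1$, this is $\tilde O(\sqrt T)$. The bound of [1] is $\tilde O(T^{3/4})$ against half the optimum. Our exponent uses the multiplicative slack $\varepsilon$, and we do not claim it for $\varepsilon=0$.

## VI. Application to Propagation Models

### A. Path Loss and Fading

Let strengths now be mean SINRs. On channel $k$, let $Y_k>0$ be the user's random SINR. Let $H_1,H_2,\dots\ge0$ be the sniffers' unobserved fading factors. They are independent and identically distributed with any law, and independent of $Y_k$. The SINR comparison of [1] leads to three capture laws:
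$$1-\prod_i\big(1-\Pr\{q_iH_i\ge Y_k\}\big),\qquad \Pr\{\max_i q_iH_i\ge Y_k\},\qquad \Pr\Big\{\sum_i q_iH_i\ge Y_k\Big\}.\tag{4}$$
The first is the law of [1]. The second accounts for all sniffers facing the same user. The third describes signal combining.

We say that the user link has *fading order* $m$ if
$$\Pr\{Y_k\le\lambda y\}\ge\lambda^m\Pr\{Y_k\le y\}\qquad(y\ge0,\ 0\le\lambda\le1).\tag{5}$$
A Gamma variable of shape at most $m$ satisfies (5), by a change of variables in its distribution integral. Multiplication by an independent positive variable preserves (5). Thus Rayleigh fading has order 1 and Nakagami-$m$ fading has order $m$. User positions, shadowing and interference may have any distribution independent of that fading.

Under (5), all laws in (4) are $m$-stable. The first two are submodular. For the third, condition on the $H_i$. The surviving fraction $\lambda$ of the sum has mean at least $1-\pi$, so $\mathbb E\lambda^m\ge1-m\pi$, and (5) applies.

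All three laws also satisfy
$$\theta_k(\lambda A)\ge\lambda^m\theta_k(A).\tag{6}$$
For the last two, this follows from (5) by conditioning on the $H_i$. For the first, each non-outage probability retains a factor $\lambda^m$, and we apply 1-stability of (1) to independent deletions.

**Corollary 1.** *Fix $D,C,m,\gamma,\varepsilon,\delta$. Suppose $q_{s,k}=\psi_{k,c}(d(s,k))$, where $c$ is the class of $s$ and each $\psi_{k,c}$ is non-increasing.*

*(a) For $m$-stable laws, a randomized polynomial-time algorithm attains in expectation a $1-\varepsilon$ fraction of the optimum for the strengths $\psi_{k,c}((1+\delta)d(s,k))$.*

*(b) Suppose also that $\rho^\gamma\psi_{k,c}(\rho)$ is non-decreasing, that the laws are among (4), and that (5) holds. Then a randomized polynomial-time algorithm attains $(1-\varepsilon)\mathrm{OPT}(\boldsymbol q)$ in expectation.*

*Proof.* Every stand-in lies within $(1+\delta)d(s,k)$ of the SBS, so Theorem 1 gives (a). In (b), $\boldsymbol q^\delta\ge(1+\delta)^{-\gamma}\boldsymbol q$. By (6),
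$$\mathrm{OPT}(\boldsymbol q^\delta)\ge(1+\delta)^{-\gamma m}\mathrm{OPT}(\boldsymbol q).$$
Choose $\delta$ to make this factor at least $1-\varepsilon/2$, and apply Theorem 1 with $\varepsilon/2$. □

Part (b) includes $\psi_{k,c}(\rho)=P_{k,c}\,\rho^{-\gamma_k}$ with arbitrary $P_{k,c}\ge0$ and $0\le\gamma_k\le\gamma$. It also includes bounded and multi-slope path loss. A hard communication range falls under (a).

In setting (b), the non-outage probabilities likewise satisfy $\boldsymbol p^\delta\ge(1+\delta)^{-\gamma m}\boldsymbol p$. If every slot is of this form, Theorem 4 therefore holds against $(1-\varepsilon)\sum_t\mathrm{OPT}^t(\boldsymbol p^t)$, after rescaling $\varepsilon$ and choosing $\delta$.

### B. Observed Shadowing

Classes can also record irregular propagation that the controller observes.

**Corollary 2.** *Fix $D,m,\varepsilon,\delta$, a number $\xi_0>0$, and a bound on $R/r_0$. Suppose the laws are $m$-stable and the SBSs are at least $r_0$ apart. For a channel $k$ of SBS $n$, let*
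$$q_{s,k}=\xi_{s,n}\,\psi_k(d(s,k)),$$
*where the known factors $\xi_{s,n}\in[\xi_0,1]$ are arbitrary, and $\psi_k$ is non-increasing and vanishes beyond $R$. At any sniffer density, a randomized polynomial-time algorithm attains in expectation a $1-\varepsilon$ fraction of the optimum for the strengths $\xi_{s,n}\psi_k((1+\delta)d(s,k))/(1+\delta)$.*

*Proof.* Color the SBSs so that any two within $4R$ differ. The doubling property allows a constant number of colors. Each sniffer has at most one SBS of each color within $2R$. Let its class record, for each color, the factor to that SBS rounded down to a power of $1+\delta$, or a blank if there is none. There are constantly many classes.

If $d(s,k)\le R$, every stand-in is within $(1+\delta)d(s,k)\le2R$ of the SBS, so it has the same rounded factor as $s$. Hence $q^\delta_{s,k}$ is at least the stated strength. For $d(s,k)>R$, that strength is zero. Apply Theorem 1. □

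## VII. Conclusion

SCA with imperfect monitoring is APX-hard, even in the plane. Under power-law path loss and Nakagami user fading, with fixed model parameters and a fixed number of sniffer types, it can be approximated arbitrarily well in polynomial time. With independent captures and the Hölder condition, such assignments can also be learned online. For general location-dependent interference, our guarantee is against $\mathrm{OPT}(\boldsymbol q^\delta)$ only. A scheme with a practical running time remains open.

## Appendix A: Proof of Theorem 2

Put
$$\eta_j=\frac{\varepsilon^3}{8j(j+1)},\qquad\eta=\sum_{j\ge1}\eta_j=\frac{\varepsilon^3}8,\qquad B=\frac{2^{15}\Gamma}{\varepsilon^4}.$$
We split the tree recursively. At each split, integer labels confine the load of each part to a window. The windows narrow with the number of splits since the resource was first encountered.

*1) Records and steps.* A *record* $h$ is a sequence of steps, each followed by a choice of side 1 or 2. It determines a set $F(h)$ of pairwise incomparable nodes. The leaves of their subtrees form the *part* of $h$. It also determines a set of *open* resources, each with an age $j_r(h)\ge1$ and an integer label $\ell_r(h)\ge0$. The empty record $h_0$ has $F(h_0)=\{\text{root}\}$ and no open resources.

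If $F(h)\ne\varnothing$, a *step* $\sigma$ at $h$ does the following.

- It deletes a possibly empty set $N_\sigma$ of nodes from the subtrees rooted at $F(h)$. This set is closed under taking ancestors within those subtrees. The step picks an option for each deleted leaf, and opens the resources at deleted nodes with age 0.
- It partitions the set $F_\sigma$ of roots of the remaining subtrees into $F_1,F_2$, either of which may be empty.
- It gives two labels $\ell_{r,1},\ell_{r,2}$ to every open resource, old or new.

The child record $h\sigma i$ has node set $F_i$ and labels $\ell_{r,i}$, and all ages increase by one. With $j_r$ denoting the age before this increase, define
$$\mathrm{cost}(\sigma)=\sum_{u\in N_\sigma}\mathrm{sz}(u)+|F_\sigma|+\sum_r(j_r+1)(\ell_{r,1}+\ell_{r,2}).\tag{7}$$
Every step costs at least one. A step is *admissible* if its cost plus the costs of the steps in $h$ is at most $B$. At any record one may instead *stop*, giving the null option to every leaf in its part.

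*2) Counting records.* Admissible steps generate only $2^{O(B)}$ records. To see this, encode each step by a preorder traversal of $N_\sigma\cup F_\sigma$. Write one symbol per node for membership in $N_\sigma$, $F_1$ or $F_2$. Add the binary option index at each deleted leaf, and finish with the chosen side.

After the last step, write an end marker and go through the opened resources in a fixed order. Encode a label $\ell$, given for new age $j$ and side $i$, by $\ell$ copies of the word consisting of $j$ zeros followed by $i$. Zero labels take no space. Put a separator after each resource.

This string determines the record. By (7), it has length $O(B)$ over a fixed alphabet. Decoding all such strings lists the records.

*3) The linear program.* Let $v(\sigma)$ and $b_r(\sigma)$ be the total value and demand of the options picked by $\sigma$. They are zero for a stop. For each listed record $h$ and each admissible step or stop $\sigma$, introduce a variable $y_{h,\sigma}\ge0$. Also introduce $z_{h,\sigma,r}\ge0$ for each resource open at $h$ or opened by $\sigma$. Write $y_h=\sum_\sigma y_{h,\sigma}$ and, for $r$ open at $h$, $z_{h,r}=\sum_\sigma z_{h,\sigma,r}$.

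Maximize $\sum_{h,\sigma}v(\sigma)y_{h,\sigma}$ subject to $y_{h_0}=1$ and
$$y_{h\sigma1}=y_{h\sigma2}=y_{h,\sigma}\qquad(\sigma\text{ a step}),\tag{8a}$$
$$z_{h,\sigma,r}=b_r(\sigma)y_{h,\sigma}+z_{h\sigma1,r}+z_{h\sigma2,r}\qquad(\sigma\text{ a step}),\tag{8b}$$
$$z_{h,\sigma,r}\le y_{h,\sigma}\qquad(r\text{ opened by }\sigma),\tag{8c}$$
$$\ell_r(h)\,\eta_{j_r(h)}\,y_{h,\sigma}\le z_{h,\sigma,r}\le(\ell_r(h)+1)\,\eta_{j_r(h)}\,y_{h,\sigma}\qquad(r\text{ open at }h).\tag{8d}$$
Constraint (8d) applies to stops as well as steps. The program has $2^{O(B)}$ variables and constraints.

Solve it and start at $h_0$. At record $h$, choose $\sigma$ with probability $y_{h,\sigma}/y_h$. If it is a step, continue independently at both children. Every leaf receives exactly one option. By (8a), the expected value equals the optimum of the program.

*4) Proof of (a).* Assume $V^*>0$ and fix an optimal solution of **P2**. Let $W(u)$ be the fraction of $V^*$ earned in the subtree of $u$. Let $W(h)$ be the fraction earned in the part of $h$, and let $X_r^*(h)$ be that part's load on $r$.

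We construct a deterministic run, at first ignoring admissibility. Stop if $W(h)=0$. Otherwise, delete the nodes of the current subtrees with $W(u)>W(h)/2$, and give any deleted leaf its optimal option. Each remaining root has weight at most $W(h)/2$. Adding these roots one at a time to the lighter side gives
$$W(h\sigma i)\le\tfrac34W(h).\tag{9}$$
Use the labels $\ell_{r,i}=\lfloor X_r^*(h\sigma i)/\eta_{j_r+1}\rfloor$. By (9), the run is finite and deletes every leaf of positive weight.

We bound $\sum_hW(h)\,\mathrm{cost}(\sigma_h)$ over the steps of this run. Suppose $u$ is deleted at record $h_u$. Then $W(h_u)<2W(u)$, so a record $i$ generations below $h_u$ has weight at most $2(3/4)^iW(u)$. We charge the three terms of (7) as follows.

- Deleting $u$ contributes at most $2\,\mathrm{sz}(u)W(u)$.
- Every node of any $F_\sigma$ is a child of a deleted node, since the first step deletes the root. Each child of $u$ occurs in at most one $F_\sigma$ per generation, starting at $h_u$. The children of $u$ thus contribute at most $4W(u)\sum_{i\ge0}(3/4)^i=16W(u)$.
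- Let $r$ sit at $u$. Its labels for new age $j$ sum to at most $1/\eta_j$, because they concern disjoint parts and its total load is at most one. They are written $j-1$ generations below $h_u$. Their contribution is at most
$$2W(u)\sum_{j\ge1}\frac{j(3/4)^{j-1}}{\eta_j}\le\frac{16W(u)}{\varepsilon^3}\sum_{j\ge1}j(j+1)(j+2)(3/4)^{j-1}=\frac{24576\,W(u)}{\varepsilon^3}.$$

The sum $\sum_u\mathrm{sz}(u)W(u)$ is a weighted average of root-leaf path sizes, so it is at most $\Gamma$. Therefore
$$\sum_hW(h)\,\mathrm{cost}(\sigma_h)\le2^{15}\Gamma/\varepsilon^3=\varepsilon B.$$

Draw a leaf $k$ with probability $W(k)$. The left side is the expected total cost of the steps at records whose parts contain $k$. By Markov's inequality, the leaves for which this cost exceeds $B$ have total weight at most $\varepsilon$.

Now replace the first inadmissible step on every branch by a stop. The truncated run has value at least $(1-\varepsilon)V^*$. Set $y_{h,\sigma}=1$ and $z_{h,\sigma,r}=X_r^*(h)$ along it, including at its stops, and set all other variables to zero. Then (8a) is immediate. Additivity of loads gives (8b), feasibility of the optimal solution gives (8c), and the choice of labels gives (8d). This proves (a).

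*5) Proof of (b).* Consider the random run below a record $h$ with $y_h>0$. For $r$ open at $h$, define a padded load $\tilde X_r(h)$ recursively. At a stop $\sigma$, it is $z_{h,\sigma,r}/y_{h,\sigma}$. At a step $\sigma$, it is
$$b_r(\sigma)+\tilde X_r(h\sigma1)+\tilde X_r(h\sigma2).\tag{10}$$
By (8a), (8b) and induction, its mean given $\sigma$ is $z_{h,\sigma,r}/y_{h,\sigma}$.

We claim that
$$\operatorname{Var}\tilde X_r(h)\le\Big(\sum_{j\ge j_r(h)}\eta_j\Big)\,\mathbb E\tilde X_r(h).\tag{11}$$
Let $Z$ be the conditional mean given $\sigma$, and put $j=j_r(h)$. By (8d), $Z\in[a,a+\eta_j]$ for some fixed $a\ge0$. Hence
$$\operatorname{Var}Z\le\mathbb E(Z-a)^2\le\eta_j\,\mathbb EZ.$$
Given a step, the two children are independent and $r$ has age $j+1$ in both. By induction, the conditional variance is at most $Z\sum_{j'>j}\eta_{j'}$. At a stop it is zero. The law of total variance proves (11).

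Fix $k,o,r$ as in (b). Condition on all steps at records whose parts contain $k$, ending with a step that deletes $k$ and picks $o$. These events partition the event $o_k=o$. Since $r$ lies on the path of $k$, one of these steps opens it. Call that step $\sigma_0$, and call the later ones $\sigma_1,\sigma_2,\dots$.

Let $\tilde X_r$ be expression (10) at $\sigma_0$. Every leaf that can use $r$ lies in the part where $\sigma_0$ is taken, so $X_r\le\tilde X_r$. Given the steps through $\sigma_0$, the mean of $\tilde X_r$ is at most one by (8c). Revealing $\sigma_j$ changes this mean by at most $\eta_j$, by (8d). Under the full conditioning, the mean is thus at most $1+\eta$.

Under this conditioning, $\tilde X_r$ is a nonnegative constant plus the padded loads of the child records whose choices have not been revealed. Their runs remain independent and keep their distributions. By (11), the conditional variance is at most $\eta(1+\eta)$. Chebyshev's inequality bounds the conditional probability of $X_r>1+\varepsilon$ by
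$$\frac{\eta(1+\eta)}{(\varepsilon-\eta)^2}\le\frac{\varepsilon^3/4}{(\varepsilon/2)^2}=\varepsilon.$$
Averaging over the conditioning proves (b). □

## Appendix B: Proof of Theorem 3

We use the gap hardness of vertex cover in cubic graphs [24]. There is a rational $\zeta\in(0,1)$ for which the following is NP-hard. Given a cubic graph on $n$ vertices and an integer $\tau_0\le n$, distinguish whether its minimum vertex cover has size at most $\tau_0$ or at least $\tau_0+\zeta n$.

*1) The set system.* Following [21], take one element for each edge, and four private elements $v_1,\dots,v_4$ for each vertex $v$. If $v$ has edges $e_1,e_2,e_3$, create the sets
$$\{e_1,v_1\},\quad\{v_1,v_2\},\quad\{e_2,v_2,v_3\},\quad\{v_3,v_4\},\quad\{e_3,v_4\}.$$
The private elements need at least two sets. The only pair that suffices is the second and fourth, which covers no edge. The other three sets cover the private elements and all three edges. Hence the minimum set cover has size $2n$ plus that of the minimum vertex cover. Put $\tau=2n+\tau_0$ and $p_0=\zeta/48$.

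*2) The instance.* Create a unit-weight channel for each set, so that $K=5n$. There are three kinds of sniffers.

- There are $5n-\tau$ perfect sniffers, with strength 1 on every channel.
- Each edge has a sniffer, with strength $2p_0$ on sets containing the edge and $p_0$ elsewhere.
- Each private element has a sniffer, with strength $p_0$ on sets containing it and 0 elsewhere.

The largest strengths of the element sniffers sum to $7p_0n$. Put $U=5n-\tau+7p_0n$, and note that $U\le5n$.

Suppose $\tau$ sets cover all elements. Put perfect sniffers on the other channels, and assign each element sniffer to a set of the cover that contains it. On each such channel the strengths sum to at most $4p_0$, so the capture probability is at least their sum minus $8p_0^2$. Since $\tau\le3n$,
$$\mathrm{OPT}\ge U-24p_0^2n=U-p_0\zeta n/2.$$

Suppose instead that every cover has at least $\tau+\zeta n$ sets. Any assignment leaves $\tau+j$ channels without a perfect sniffer, for some $j\ge0$. Their sets miss at least $\zeta n-j$ elements. On these channels, the sniffer of a missed element falls short of its largest strength by at least $p_0$. The union bound gives
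$$u\le5n-\tau-j+7p_0n-p_0(\zeta n-j)\le U-p_0\zeta n.$$
The two cases differ by a constant fraction of $U$.

*3) The embedding.* Number the edges from 1. Number the private elements $1,\dots,4n$, with $v_1,\dots,v_4$ consecutive for each $v$. Place the SBS of a set at $(i,j)$. Here $i$ is the number of its edge, or 0 if it has none, and $j$ is the average number of its private elements.

Place the perfect sniffers at $(-1,-1)$, the sniffer of edge $i$ at $(i,-8n)$, and the sniffer of private element $j$ at $(-13n,j)$. From every SBS, these three kinds lie at distances in $[1,8n)$, $[8n,13n)$ and $[13n,18n)$, respectively. Within each of the last two kinds, the elements of the SBS's set are equally near and strictly nearer than all others. Strength is therefore a non-increasing function of distance on each channel.

For $\delta=1/(20n)$, every $\delta d(s,k)$ is below one. The only stand-ins for a sniffer are then those at its own location, which have the same strengths. So $\boldsymbol q^\delta=\boldsymbol q$. □

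## Appendix C: Proof of Theorem 4

An observation $X\in[0,1]$ with conditional mean $\mu$ satisfies, for $0<\lambda\le1$, the conditional bounds
$$\mathbb E\,e^{\lambda X}\le e^{\lambda(1+\lambda)\mu},\qquad\mathbb E\,e^{-\lambda X}\le e^{-\lambda\mu/(1+\lambda)}.$$
For one counter, let $\bar\mu$ be the average conditional mean of its observations. Apply Ville's maximal inequality to the two resulting exponential supermartingales, and take a union bound over the $SN\beta$ counters. With probability at least $1-1/T$, every positive counter satisfies at all times
$$\hat\mu\le(1+\lambda)\bar\mu+\frac{\Lambda}{\lambda\nu},\qquad\bar\mu\le(1+\lambda)\Big(\hat\mu+\frac{\Lambda}{\lambda\nu}\Big).\tag{12}$$

Let $G_t$ be the event that (12) holds at the start of slot $t$. By Assumption 1, a pair using this counter has $|p-\bar\mu|\le L\beta^{-\alpha}$. On $G_t$, its index (3) therefore satisfies
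$$p\le\hat p\le(1+\lambda)^2p+e,\qquad e=5L\beta^{-\alpha}+\frac{4\Lambda}{\lambda\max\{\nu,1\}}.\tag{13}$$

Law (1) is 1-Lipschitz in each entry. By 1-stability, dividing all entries by $(1+\lambda)^2$ reduces it by at most that factor. Hence, on $G_t$,
$$u^t(\boldsymbol a^t;\hat{\boldsymbol p}^t)\le(1+\lambda)^2u^t(\boldsymbol a^t;\boldsymbol p^t)+w^{\max}\sum_s e^t_s,$$
where $e^t_s$ is the error in (13) for the assigned pair of $s$, or zero if $s$ is idle.

The event $G_t$ is determined before GSA runs. On this event, Theorem 1 and the lower bound in (13) show that the left side has conditional expectation at least $(1-\lambda)\mathrm{OPT}^t((\boldsymbol p^t)^\delta)$. Also, $(1-\lambda)/(1+\lambda)^2\ge1-\varepsilon$. Outside $G_t$, the slot's regret is at most $w^{\max}S$. Summing over the slots,
$$\mathbb E[R(T)]\le w^{\max}S+w^{\max}\,\mathbb E\sum_{t,s}e^t_s.$$
Each counter is used at most once per slot and increases after each use. Therefore
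$$\sum_{t,s}e^t_s\le5LST\beta^{-\alpha}+\frac{4\Lambda}{\lambda}SN\beta(2+\ln T).$$
Substituting the parameters proves the bound. □

## References

[1] L. Chen, Z. Lu, P. Zhou, and J. Xu, "Learning optimal sniffer channel assignment for small cell cognitive radio networks," in *IEEE INFOCOM*, 2020.

[2] D.-H. Shin and S. Bagchi, "Optimal monitoring in multi-channel multi-radio wireless mesh networks," in *ACM MobiHoc*, 2009.

[3] A. Chhetri, H. Nguyen, G. Scalosub, and R. Zheng, "On quality of monitoring for multi-channel wireless infrastructure networks," in *ACM MobiHoc*, 2010.

[4] J. Xu, Q. Wang, K. Zeng, M. Liu, and W. Liu, "Sniffer channel assignment with imperfect monitoring for cognitive radio networks," *IEEE Transactions on Wireless Communications*, vol. 15, no. 3, pp. 1703–1715, 2016.

[5] A. S. Manne, "A target-assignment problem," *Operations Research*, vol. 6, no. 3, 1958.

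[6] R. K. Ahuja, A. Kumar, K. C. Jha, and J. B. Orlin, "Exact and heuristic algorithms for the weapon-target assignment problem," *Operations Research*, vol. 55, no. 6, 2007.

[7] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, no. 6, 2011.

[8] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory of Computing*, vol. 6, 2010.

[9] N. Kell and K. Sun, "Approximations for allocating indivisible items with concave-additive valuations," arXiv:2109.00081.

[10] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, vol. 32, no. 1, 1985.

[11] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, vol. 45, no. 5, 1998.

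[12] T. Erlebach, K. Jansen, and E. Seidel, "Polynomial-time approximation schemes for geometric intersection graphs," *SIAM Journal on Computing*, vol. 34, no. 6, 2005.

[13] K. Talwar, "Bypassing the embedding: Algorithms for low dimensional metrics," in *ACM STOC*, 2004.

[14] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," arXiv:1607.06665.

[15] V. Cohen-Addad, "Approximation schemes for capacitated clustering in doubling metrics," arXiv:1812.07721.

[16] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Operations Research*, vol. 38, no. 1, 1990.

[17] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *Journal of Algorithms*, vol. 37, no. 1, 2000.

[18] É. Bamas, S. Li, and L. Rohwedder, "Randomized rounding over dynamic programs," preprint, 2025.

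[19] H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang, "Approximation algorithms for integer programming with resource augmentation," arXiv:2512.24302.

[20] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM Journal on Computing*, vol. 35, no. 3, 2005.

[21] T. M. Chan and E. Grant, "Exact algorithms and APX-hardness results for geometric packing and covering problems," *Computational Geometry*, vol. 47, no. 2, 2014.

[22] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *ICML*, 2013.

[23] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," in *AISTATS*, 2020.

[24] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theoretical Computer Science*, vol. 354, no. 3, 2006.
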